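# A Short Proof That Principal Graph Encoder Embedding Preserves the Conditional Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the main theorem of Shen, Dong, Priebe, Larson, Trinh, and Park: under the random Bernoulli graph model, an adjacency vector, its encoder embedding, and its principal encoder embedding yield the same conditional distribution of the vertex label and the same Bayes error. The original proof computes and compares mixture likelihoods. We instead describe the edges given the principal embedding. Edges to principal communities are placed uniformly at random, and edges to redundant communities are coin tosses with fixed biases. This description does not involve the label, and the theorem follows. The proof evaluates no likelihood, needs no extra assumption or case distinction, and also covers the latent variable of the vertex.

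## I. Introduction

A vertex in a graph is described by its connections to the other vertices, so its description grows with the graph. Graph embedding replaces this long vector by a short one. When the goal is vertex classification, a basic question is whether the replacement discards information about the label.

The one-hot graph encoder embedding [1] records, for each labeled community, the fraction of its members adjacent to the target vertex. Its asymptotic behavior is studied in [1], [2]. The corresponding counts, known as degree profiles, are also used to classify vertices in the stochastic block model [3], [4].

Shen et al. [5] reduced this embedding further by keeping only the coordinates of the principal communities. Their main result, [5, Theorem 1], states that neither reduction changes the conditional distribution of the label. Their proof, the only one we know of, derives the class-conditional likelihoods of the adjacency vector and of its embedding, shows that they are proportional, and then cancels the redundant factors in Bayes' formula.

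This paper proves the full theorem by reversing the conditioning. Once the principal embedding is known, the remaining randomness in the edges has a simple description that is the same for every label. This handles both reductions at once.

The underlying ideas are classical. Conditioning the data on a statistic is Fisher's definition of sufficiency [6], and the uniform arrangement of coin tosses given their sum is its textbook example. Regenerating data from a sufficient statistic is discussed by Halmos and Savage [7]. The formulation through conditional independence is developed by Dawid [8] and used for neural network layers by Shen and Dong [9]. For the link between permutation symmetry and sufficiency, see Diaconis and Freedman [10] and Bloem-Reddy and Teh [11]. Our contribution is to show that this viewpoint replaces the likelihood calculations of [5]. The complete proof is in the appendix and invokes no theorem from these works.

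## II. The Main Method

This section describes a random decoder, which turns an embedding back into an adjacency vector without using the label of the target vertex.

- **Input:** Known labels $v_1,\ldots,v_m\in\{1,\ldots,K\}$, with $m_k\geq 1$ vertices in community $k$, and a set $D$ of communities. For each $k\in D$ we are given a proportion $z_k\in\{0,1/m_k,\ldots,1\}$, and for each $k\notin D$ a probability $c_k$.
- **Step 1 (Placement):** Let $S_z$ be the set of binary vectors indexed by $\{j:v_j\in D\}$ that have exactly $m_kz_k$ ones in each community $k\in D$. Draw a vector uniformly from $S_z$.
- **Step 2 (Coin Tossing):** Independently, for each $j$ with $v_j\notin D$, draw a $\mathrm{Bernoulli}(c_{v_j})$ entry. Denote the joint distribution of these entries by $\rho$.
- **Output:** The combined vector in $\{0,1\}^m$, whose distribution is $\mathrm{Uniform}(S_z)\otimes\rho$.

We will show that, for the population values of $D$ and $c_k$, this is exactly the conditional distribution of the true adjacency vector given its principal embedding, whatever the label may be.

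## III. Population Setting and Main Theorem

We first recall the model and the embeddings of [5]. We then state the theorem and compare the two proofs.

### A. The Graph Variable

The target vertex has a label $Y\in\{1,\ldots,K\}$, with positive prior probabilities, and a latent variable $X\in\mathbb R^p$. Let $F_k$ be the distribution of $X$ given $Y=k$. The other $m$ vertices have fixed labels $\vec{\mathcal V}=(v_1,\ldots,v_m)$, in which label $k$ occurs $m_k\geq1$ times. Their latent variables $U_j\sim F_{v_j}$ are independent of one another and of $(X,Y)$.

**Definition 1.** Let $\delta:\mathbb R^p\times\mathbb R^p\to[0,1]$ be measurable. We write $A\sim\mathrm{RBG}(X,\vec{\mathcal V},\delta)$ if, given $(X,Y,U_1,\ldots,U_m)$, the entries of $A\in\{0,1\}^m$ are independent with $A_j\sim\mathrm{Bernoulli}(\delta(X,U_j))$.

Only the joint distribution of $(X,Y,A)$ matters below, so we may take

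$$
A_j=1\big(\xi_j<\delta(X,U_j)\big), \tag{1}
$$

where the $\xi_j$ are uniform on $(0,1)$ and independent of one another and of $(X,Y,U_1,\ldots,U_m)$.

Note that [5] states the Bernoulli condition one coordinate at a time in its definition, and makes the independence conditions explicit in its proof. Definition 1 is therefore the same model.

### B. The Encoder Embedding and Principal Communities

**Definition 2.** The graph encoder embedding is $Z=(Z_1,\ldots,Z_K)$, where

$$
Z_k=\frac1{m_k}\sum_{j:\,v_j=k}A_j .
$$

**Definition 3.** Let $U^k\sim F_k$ be independent of $X$, and put $\tau_k(x)=E(\delta(x,U^k))$, so that $\tau_k(X)=E(\delta(X,U^k)\mid X)$. Community $k$ is *principal* if $\mathrm{Var}(\tau_k(X))>0$. Otherwise it is *redundant*, and $\tau_k(X)$ almost surely equals a constant $c_k$. With $D$ the set of principal communities, the principal graph encoder embedding is $Z^D=(Z_k)_{k\in D}$.

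A vector with no coordinates is regarded as a constant, so $D$ may be empty or contain every community.

### C. Preservation of the Conditional Density

For a predictor $T$ with finitely many values, the Bayes error is $L^*(Y,T)=\min_g\mathrm{Prob}(g(T)\neq Y)$. The minimum is attained by choosing a most probable label at each value of $T$, so

$$
L^*(Y,T)=1-E\Big(\max_y\mathrm{Prob}(Y=y\mid T)\Big). \tag{2}
$$

**Theorem 1.** *Let $A\sim\mathrm{RBG}(X,\vec{\mathcal V},\delta)$. Then $A$ and $(X,Y)$ are conditionally independent given $Z^D$. Moreover, for every label $y$, almost surely*

$$
\mathrm{Prob}(Y=y\mid A)=\mathrm{Prob}(Y=y\mid Z)=\mathrm{Prob}(Y=y\mid Z^D),
$$

*and*

$$
L^*(Y,A)=L^*(Y,Z)=L^*(Y,Z^D).
$$

The two displays are [5, Theorem 1]. The first assertion adds that $Z^D$ also retains all the information in $A$ about the latent variable. The result is exact for every $m$ and $\delta$, and allows edge probabilities equal to $0$ or $1$.

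Intuitively, $Z^D$ forgets two things: which members of each principal community are the neighbors, and all edges to redundant communities. These are what Steps 1 and 2 of the decoder supply, and neither step needs the label.

### D. On the Original Proof

Both proofs use the independence of the edges given the target vertex. In [5] this comes from an $m$-fold integral, while here it is read off from (1).

The proof in [5] then integrates over $X$ to obtain the likelihood of $A$. It obtains the likelihood of $Z$ through Poisson binomial and binomial distributions, and matches the two mixtures up to binomial coefficients. A second calculation with Bayes' formula removes the redundant communities, with empty and full $D$ treated separately. In the appendix, all of this is replaced by the fact that permuting independent coins of equal bias does not change their distribution.

One could also shorten the original calculation with the Fisher–Neyman factorization criterion [7]. That route still requires writing down the product likelihood and regrouping its factors, and then either citing or proving the criterion. Our argument checks the definition of sufficiency directly and needs none of these steps.

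## IV. Conclusion

In this paper, we proved that the principal graph encoder embedding preserves the conditional distribution of the label and the Bayes error. The reason is that the discarded part of the adjacency vector can be regenerated, in distribution, without the label.

The proof also isolates the role of binary edges: the average of a binary vector determines it up to permutation. For edge weights in a larger finite set, the same argument applies with each community average replaced by the histogram of weights. A community is then redundant when its edge weight distribution does not depend on the target vertex. Bounding the information lost by keeping only the averages in such graphs is a natural next question.

## Appendix

We split $A$ into its principal entries $A^D=(A_j:v_j\in D)$ and its redundant entries $A^R=(A_j:v_j\notin D)$. As in Section II, $S_z$ is the set of values of $A^D$ that give $Z^D=z$, and $\rho$ is the product of the $\mathrm{Bernoulli}(c_{v_j})$ distributions over all $j$ with $v_j\notin D$.

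**Theorem 1.** *Let $A\sim\mathrm{RBG}(X,\vec{\mathcal V},\delta)$. Then $A$ and $(X,Y)$ are conditionally independent given $Z^D$. Moreover, for every label $y$, almost surely*

$$
\mathrm{Prob}(Y=y\mid A)=\mathrm{Prob}(Y=y\mid Z)=\mathrm{Prob}(Y=y\mid Z^D),
$$

*and $L^*(Y,A)=L^*(Y,Z)=L^*(Y,Z^D)$.*

*Proof.* (i) Condition on $(X,Y)=(x,y)$. Outside a null set, $\tau_k(x)=c_k$ for all $k\notin D$. By (1), each $A_j$ is now a function of its own independent pair $(U_j,\xi_j)$, so the $A_j$ are independent coins with biases $\tau_{v_j}(x)$. This has two consequences.

- $A^R$ is independent of $A^D$ and has distribution $\rho$.
- Any two vectors in the same set $S_z$ are equally likely values of $A^D$. Indeed, they have the same number of ones in each community, so they differ by a permutation within communities. Such a permutation only exchanges independent coins of equal bias.

Now condition further on $Z^D=z$, for any $z$ of positive conditional probability. This is the event $A^D\in S_z$, so the two consequences give

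$$
(A^D,A^R)\mid (X=x,\;Y=y,\;Z^D=z)\ \sim\ \mathrm{Uniform}(S_z)\otimes\rho .
$$

The right side does not depend on $(x,y)$. Hence $A$ and $(X,Y)$ are conditionally independent given $Z^D$.

(ii) Let $T$ be $A$ or $Z$. Then almost surely

$$
\mathrm{Prob}(Y=y\mid T)=\mathrm{Prob}(Y=y\mid T,Z^D)=\mathrm{Prob}(Y=y\mid Z^D).
$$

The first equality holds because $Z^D$ is a function of $T$. The second follows from (i), because $T$ is a function of $A$. Substituting into (2) shows that the three Bayes errors are equal. $\blacksquare$
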